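# A Short Convergence Proof for DREM-based Adaptive Observers of Affine Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An elementary proof is given of the convergence results for Tavan's two adaptive observers, which are built on dynamic regressor extension and mixing. Under the original assumptions of a bounded regressor filter and suitably stable nominal error dynamics, every claim about the parameter error follows from one scalar inequality, obtained from a Gram matrix. The same inequality shows that the parameter error is bounded without excitation, and that it vanishes whenever the determinant of the extension matrix is not integrable. The nonlinear filter of the second observer is also shown to be bounded for all positive gains, provided that its forcing term is bounded and the nominal dynamics are exponentially stable and admit the quadratic Lyapunov function used in the design.**

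***Index Terms***—**Adaptive observers, affine systems, Gram matrices, parameter convergence.**

## I. INTRODUCTION

The regressor extension of Kreisselmeier [1] turns a linear regression into a square one with a positive semi-definite matrix. Multiplying by the adjugate of this matrix, as in the dynamic regressor extension and mixing (DREM) method [2], decouples the unknown parameters. In [3], Tavan applies both operations to Zhang's adaptive observer [4]. Two observers result, the second of which feeds the extension matrix back into the regressor filter. Their convergence is the main result of [3], stated there as Propositions 1 and 2.

The difficulty is that the state error perturbs the parameter error, whose damping may vanish. The proofs in [3] treat this perturbation as a generic additive signal and use a separate argument for each conclusion. They call on results for square-integrable [5] and integrable [6] perturbations, cascade theorems [7], an output injection lemma [8], a persistency of excitation (PE) theorem [9], converse Lyapunov and perturbation theorems [10], and a variant of Barbalat's lemma [11]. We know of no other proof. The more recent work [12] studies the same adaptation law with a sliding-window extension, but it assumes a stationary PE regressor and obtains convergence to a residual set.

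In this note, both propositions are proved in full without these results. The key observation is that the perturbation and the damping come from blocks of *one Gram matrix*, so the damping can absorb the perturbation up to an integrable remainder. This also strengthens the conclusions: boundedness needs no excitation, and asymptotic parameter convergence needs neither PE nor exponential stability. An independent argument removes the gain restriction from the feasibility result [3, Proposition 3], when the forcing term of the filter is bounded.

The ingredients are classical. Positivity of the Gram matrix is the nonnegativity of the exponentially weighted least-squares cost behind Kreisselmeier's scheme [1], [13, Ch. 4]. The energy function in Proof 2 is Tavan's, and the Lyapunov integral added to it is the textbook one [10, Theorem 4.12]. The contribution lies in applying the Gram matrix to the mixed error equation, and in the estimate of Proof 3.

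*Notation*: For vectors and matrices, $\langle A,B\rangle:=\mathrm{tr}(A^\top B)$ and $|A|:=\langle A,A\rangle^{1/2}$, while $\|A\|$ is the induced Euclidean norm. The adjugate of a square matrix satisfies $\mathrm{adj}[A]A=\det[A]I$. Gradients are row vectors. Differential relations along solutions hold almost everywhere. Assumptions and propositions are numbered as in [3].

## II. PROBLEM STATEMENT

The plant is

$$\dot x=\mathcal A(u,y)x+\Omega(u,y)\theta+b(u,y),\tag{1}$$

$$y=\mathcal C(u)x+\Psi(u)\theta,\tag{2}$$

where $u$ and $y$ are measured, $\theta\in\mathbb R^{p}$ is constant and unknown, and $\mathcal A,\Omega,\mathcal C,\Psi$ are bounded. We fix a plant trajectory on $[0,\infty)$, regard all coefficients as functions of time, and omit their arguments. Given an injection gain $\Gamma(u,y)$ and a filter state $\Upsilon$, put

$$\Lambda:=\mathcal A-\Gamma\mathcal C,\qquad D:=\Omega-\Gamma\Psi,\qquad \Xi:=\mathcal C\Upsilon+\Psi.\tag{3}$$

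As in [3], $\Gamma$ is Lipschitz and such that $\Lambda$ is bounded. The two observers can be written together as

$$\dot\Upsilon=\Lambda\Upsilon+D-\rho\mathcal T\Phi,\tag{4}$$

$$\dot\Phi=-\kappa\Phi+\Xi^\top\Xi,\qquad \Phi(0)=\Phi^\top(0)\ge0,\tag{5}$$

$$\dot{\hat z}=\Lambda\hat z+\Gamma y+b+\rho\mathcal T\mathcal Y,\tag{6}$$

$$\dot{\mathcal Y}=-\kappa\mathcal Y+\Xi^\top(y-\mathcal C\hat z),\tag{7}$$

$$\dot{\hat\theta}=\lambda\,\mathrm{adj}[\Phi]\,(\mathcal Y-\Phi\hat\theta),\tag{8}$$

with constants $\lambda,\kappa>0$ and $\rho\ge0$. The first observer has $\rho=0$. The second has $\rho>0$, and its matrix $\mathcal T$ is specified in Section IV.

Integrating (5) shows that $\Phi=\Phi^\top\ge0$. Hence $J:=\mathrm{adj}[\Phi]$ is symmetric and $\delta:=\sqrt{\det[\Phi]}$ is well defined. Using the filtered transformation of [14] and [4], define the errors

$$\bar z:=x-\Upsilon\theta-\hat z,\qquad \epsilon:=\mathcal Y-\Phi\theta,\qquad \bar\theta:=\theta-\hat\theta.\tag{9}$$

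Since $\dot x=\Lambda x+\Gamma y+D\theta+b$ and $y-\mathcal C\hat z=\mathcal C\bar z+\Xi\theta$, they obey

$$\dot{\bar z}=\Lambda\bar z-\rho\mathcal T\epsilon,\tag{10}$$

$$\dot\epsilon=-\kappa\epsilon+\Xi^\top\mathcal C\bar z,\tag{11}$$

$$\dot{\bar\theta}=-\lambda\delta^2\bar\theta-\lambda J\epsilon.\tag{12}$$

The state estimate $\hat x:=\hat z+\Upsilon\hat\theta$ has error $\bar z+\Upsilon\bar\theta$. The problem is therefore to describe $\bar z$ and $\bar\theta$ under the condition

$$\delta\notin\mathcal L_2,\tag{13}$$

and under the stronger PE condition that, for some $T,\mu>0$,

$$\int_t^{t+T}\delta^2(\tau)\,d\tau\ge\mu\quad\text{for all }t\ge0.\tag{14}$$

## III. ANALYSIS WITHOUT FEEDBACK

The hypotheses of [3], written along the fixed plant trajectory, are as follows.

*Assumption 1* For $\rho=0$, the solution $\Upsilon$ of (4) is bounded.

*Assumption 2* The nominal system $\dot\zeta=\Lambda\zeta$ has a Lyapunov function $V(\zeta,t)\geq 0$ (continuously differentiable and positive definite, with $V(0,t)=0$) such that

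$$\partial_tV+\nabla_\zeta V\,\Lambda\zeta\le-|\mathcal C\zeta|^2.\tag{15}$$

*Assumption 3* The nominal system is uniformly exponentially stable. That is, for some $k,\gamma>0$, its transition matrix satisfies

$$\|X(s,t)\|\le ke^{-\gamma(s-t)},\qquad s\ge t\ge0.\tag{16}$$

*Proposition 1* Let $\rho=0$. Suppose that Assumption 1 and at least one of Assumptions 2 and 3 hold. Then:

1. $\bar z$ and $\bar\theta$ are bounded.
2. $\bar\theta$ tends to zero under (13), and in particular under (14).
3. Under Assumption 3, $\bar z$ tends to zero exponentially. If (14) also holds, so does $\bar\theta$.

*Proof 1* We first check the following property of the state error.

**(S)** *$\bar z$ is bounded and $\mathcal C\bar z\in\mathcal L_2$. Under Assumption 3, $\bar z$ decays exponentially.*

For $\rho=0$, equation (10) is the nominal system, so (S) is immediate under Assumption 3. Under Assumption 2, this linear system is Lyapunov stable and thus has bounded solutions, and integrating (15) gives $\mathcal C\bar z\in\mathcal L_2$.

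The rest of the proof uses only (S), the boundedness of $\Upsilon$, and equations (5), (11) and (12). It is therefore valid for every $\rho$.

Since $\Xi$ is bounded, so is $\Phi$ by (5), and we can fix $a>0$ with $\|J(t)\|\le a$ for all $t$. For the analysis only, define $w\geq0$ by

$$\dot w=-\kappa w+|\mathcal C\bar z|^2,\qquad w(0)=|\epsilon(0)|^2.\tag{17}$$

Integration gives $\kappa\int_0^\infty w\le|\epsilon(0)|^2+\int_0^\infty|\mathcal C\bar z|^2$, so $w\in\mathcal L_1$. Now consider

$$M:=\begin{bmatrix}\Phi+e^{-\kappa t}I&\epsilon\\ \epsilon^\top&w\end{bmatrix}.\tag{18}$$

By (5), (11) and (17),

$$\dot M=-\kappa M+[\,\Xi\;\;\mathcal C\bar z\,]^\top[\,\Xi\;\;\mathcal C\bar z\,],\qquad M(0)\ge[\,I\;\;\epsilon(0)\,]^\top[\,I\;\;\epsilon(0)\,].$$

Hence $M(t)\ge0$ for all $t$. Evaluating this quadratic form at $\mathrm{col}(J\bar\theta,a)$ and using $J\Phi J=\delta^2J$, we get

$$0\le\delta^2\bar\theta^\top J\bar\theta+e^{-\kappa t}|J\bar\theta|^2+2a\,\bar\theta^\top J\epsilon+a^2w.$$

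After division by $a$, the bound $\|J\|\le a$ yields

$$-2\bar\theta^\top J\epsilon\le(\delta^2+ae^{-\kappa t})|\bar\theta|^2+aw.\tag{19}$$

Together with (12), this gives

$$\frac{d}{dt}|\bar\theta|^2\le-\lambda(\delta^2-ae^{-\kappa t})|\bar\theta|^2+\lambda aw.\tag{20}$$

Put $E(t,s):=\exp\big(-\lambda\int_s^t\delta^2\big)$. Integrating (20) and using $\int_0^\infty e^{-\kappa t}dt=1/\kappa$, we obtain

$$|\bar\theta(t)|^2\le e^{\lambda a/\kappa}\Big(E(t,0)|\bar\theta(0)|^2+\lambda a\int_0^tE(t,s)w(s)\,ds\Big).\tag{21}$$

The claims about $\bar z$ are contained in (S), and those about $\bar\theta$ can be read from (21).

1. Since $E\le1$ and $w\in\mathcal L_1$, the right-hand side is bounded.
2. Under (13), $E(t,s)\to0$ as $t\to\infty$ for each fixed $s$. The right-hand side then tends to zero by dominated convergence, with majorant $w$.
3. Under Assumption 3, $w$ decays exponentially by (S) and (17). Under (14), $E(t,s)\le e^{\lambda\mu}e^{-\lambda\mu(t-s)/T}$. When both hold, the right-hand side decays exponentially. □

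*Remark 1* In [3], boundedness of $\bar\theta$ is inferred from (13) and $J\epsilon\in\mathcal L_2$. For a generic additive perturbation, these two properties are not enough. The equation

$$\dot\vartheta=-(1+t)^{-1}\vartheta+(1+t)^{-2/3}$$

has non-integrable damping and square-integrable forcing, yet $\vartheta=\frac34(1+t)^{1/3}$ is a solution. For a scalar gradient estimator, the noise enters multiplied by the regressor, and the familiar completion of squares excludes such growth. No such factor is visible in (12). Inequality (19) supplies the corresponding bound, even when $\Phi$ is singular.

## IV. ANALYSIS WITH FEEDBACK

The second observer of [3] rests on two further hypotheses.

*Assumption 4* Assumption 2 holds with $\nabla_\zeta V=\zeta^\top P(t)$, where $P=P^\top$ is continuous and both $P$ and $P^{-1}$ are bounded.

It follows that $V=\frac12\zeta^\top P\zeta$ and $m_1I\le P\le m_2I$ for some constants $m_1,m_2>0$. The feedback matrix in (4) and (6) is

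$$\mathcal T:=P^{-1}\mathcal C^\top\Xi.\tag{22}$$

*Assumption 5* For the chosen $\rho>0$, the component $\Upsilon$ of the solution of (4), (5), (22) is bounded.

*Proposition 2* Let $\rho>0$, and suppose that Assumptions 4 and 5 hold. Then conclusions 1–3 of Proposition 1 hold.

*Proof 2* The signals $\Xi$, $\Phi$ and $\mathcal T$ are bounded, so the linear system (10)–(12) has global solutions. By Proof 1, it suffices to establish (S).

As in [3], let $W:=V(\bar z,t)+\frac\rho2|\epsilon|^2$. Since $\bar z^\top P\mathcal T\epsilon=\epsilon^\top\Xi^\top\mathcal C\bar z$, the coupling terms of (10) and (11) cancel in $\dot W$, and

$$\dot W\le-|\mathcal C\bar z|^2-\kappa\rho|\epsilon|^2.\tag{23}$$

Thus $\bar z$ is bounded and $\mathcal C\bar z\in\mathcal L_2$.

Under Assumption 3, define $Q(t):=\int_t^\infty X^\top(s,t)X(s,t)\,ds$ and $q:=k^2/(2\gamma)$. From (16) and $\partial_tX(s,t)=-X(s,t)\Lambda(t)$,

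$$0\le Q\le qI,\qquad \dot Q+\Lambda^\top Q+Q\Lambda=-I.\tag{24}$$

With $h:=\rho\sup_t\|Q\mathcal T\|$, equation (10) gives

$$\frac{d}{dt}(\bar z^\top Q\bar z)\le-|\bar z|^2+2h|\bar z||\epsilon|\le-\tfrac12|\bar z|^2+2h^2|\epsilon|^2.$$

Consequently,

$$U:=\bar z^\top Q\bar z+\frac{2h^2+1}{\kappa\rho}W\quad\text{satisfies}\quad\dot U\le-\tfrac12|\bar z|^2-|\epsilon|^2.\tag{25}$$

Since $U$ lies between two positive multiples of $|\bar z|^2+|\epsilon|^2$, both $U$ and $\bar z$ decay exponentially. This proves (S). □

*Remark 2* Condition (13) cannot be weakened for either observer. For the fixed plant trajectory, $\delta$ does not depend on $\hat z$, $\mathcal Y$ or $\hat\theta$. If $\bar z(0)=0$ and $\epsilon(0)=0$, then (10)–(12) give $\bar\theta(t)=E(t,0)\bar\theta(0)$. Under the hypotheses of Proposition 1 or 2, (13) is therefore necessary and sufficient for $\bar\theta\to0$ from all initial values of $(\hat z,\mathcal Y,\hat\theta)$.

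*Remark 3* Under Assumption 3 and (14), the estimates above are quadratic in the initial errors. Their constants depend only on the gains, $T$, $\mu$, the bounds in the assumptions, and a bound on $\Phi$. They can be restarted at any time $t_0$, with $e^{-\kappa(t-t_0)}$ in (18). Together with the stable filter (11), they thus give uniform global exponential stability of (10)–(12).

It remains to ask when Assumption 5 holds. Proposition 3 of [3] addresses this under Assumptions 2–4 and the restriction $\kappa>\rho p\|\Psi\|^2/4$, and its proof treats $D$ as bounded. We make the latter hypothesis explicit and drop the restriction.

*Proposition 3* Suppose that Assumptions 3 and 4 hold and that $D$ is bounded. Then, for all $\kappa,\rho>0$, every solution of (4), (5), (22) exists on $[0,\infty)$ and is bounded. In particular, Assumption 5 holds.

*Proof 3* We work on the maximal interval of existence. Below, $c_1,\dots,c_4$ are positive constants independent of time and of the solution. Set

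$$S:=\langle\Xi,\Xi\Phi\rangle+\kappa|\Phi|^2.$$

Because $\Phi\ge0$, both terms are nonnegative and $\Phi^2\le|\Phi|\Phi$. Hence

$$|\Xi\Phi|^2\le|\Phi|\,\langle\Xi,\Xi\Phi\rangle\le\kappa^{-1/2}S^{3/2}.\tag{26}$$

First, let $H:=\frac12\langle\Upsilon,P\Upsilon\rangle+\frac\rho4|\Phi|^2$. Applying (15) to each column of $\Upsilon$, and then using $\mathcal C\Upsilon=\Xi-\Psi$ and (26), we find

$$\begin{aligned}\dot H&\le\langle P\Upsilon,D\rangle-\rho\langle\mathcal C\Upsilon,\Xi\Phi\rangle+\tfrac\rho2\big(\langle\Xi,\Xi\Phi\rangle-\kappa|\Phi|^2\big)\\&=\langle P\Upsilon,D\rangle+\rho\langle\Psi,\Xi\Phi\rangle-\tfrac\rho2S\\&\le c_1\big(|\Upsilon|+S^{3/4}\big)-\tfrac\rho2S.\end{aligned}\tag{27}$$

Next, let $N:=(1+\langle\Upsilon,Q\Upsilon\rangle)^{1/2}$, with $Q$ as in (24). Then $|Q\Upsilon|\le\sqrt q\,N$ and $N\le1+\sqrt q\,|\Upsilon|$. The second bound implies $|\Upsilon|^2/N\ge(\sqrt q\,|\Upsilon|-1)/q$. From (4), (22), (24) and (26),

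$$\begin{aligned}\dot N&=\frac{-|\Upsilon|^2+2\langle Q\Upsilon,\,D-\rho P^{-1}\mathcal C^\top\Xi\Phi\rangle}{2N}\\&\le-\frac{|\Upsilon|}{2\sqrt q}+c_2\big(1+S^{3/4}\big).\end{aligned}\tag{28}$$

The function $L:=H+2\sqrt q\,(c_1+1)N$ therefore satisfies

$$\begin{aligned}\dot L&\le-|\Upsilon|-\tfrac\rho2S+c_3\big(1+S^{3/4}\big)\\&\le c_4-|\Upsilon|-\tfrac{\rho\kappa}4|\Phi|^2,\end{aligned}\tag{29}$$

because $c_3(1+S^{3/4})-\rho S/4$ is bounded above for $S\ge0$.

The last expression in (29) is negative outside a fixed bounded set of pairs $(\Upsilon,\Phi)$. On that set, $L$ is at most a constant $L_*$, uniformly in time. Thus $L(t)\le\max\{L(0),L_*\}$. Since $L\ge\frac{m_1}2|\Upsilon|^2+\frac\rho4|\Phi|^2$, the solution is bounded and extends to $[0,\infty)$. □

*Remark 4* The term $D$ is bounded if, for example, $\Gamma$ is bounded along the plant trajectory or $\Psi=0$. In these cases, Assumptions 3 and 4 suffice for Proposition 2, and the three gains $\lambda,\kappa,\rho>0$ may be chosen independently.

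## V. CONCLUSION

The convergence results for both observers of [3] have been derived, under their original hypotheses, from one Gram matrix inequality and elementary estimates of the state error. The argument also identifies non-integrability of $\det[\Phi]$ as the exact condition for parameter convergence from all initial estimates. Under Assumptions 3 and 4, with a bounded forcing term, the feedback filter is bounded without any relation between its gains.
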